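# A Short Proof of Threshold Optimality for PHY Configuration with Exponential Transmission Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source with Poisson arrivals and a finite buffer chooses, before each transmission over a fixed channel, between a slow reliable operating point and a fast unreliable one. Its objective is the discounted throughput. The main theorem of Shifrin, Menasché, Cohen, Gurewitz and Goeckel states that, for exponential transmission times, the optimal policy switches to the fast point above a threshold in the buffer occupancy. We give a short, self-contained proof. The increments of the value function satisfy a mean value property, which forces them to decrease, and the threshold follows in one step. The threshold is unique up to a possible tie at a single state. The same proof covers any two stochastically ordered positive transmission times.

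## I. Introduction

A wireless transmitter can lower its packet loss probability by spending more time on each packet. When its buffer is finite this time has a price, since packets that arrive meanwhile may be rejected. One therefore expects a Decision Maker (DM) to prefer reliability when the queue is short and rate when it is long.

Shifrin et al. [1] modeled this choice of physical layer (PHY) configuration by a semi-Markov decision process (SMDP). Their Theorem 1 confirms the expectation for a fixed channel and exponential transmission times. Their proof passes to a Markov decision process (MDP) with additional states and introduces five-tuples of functions with four properties: monotone differences, concavity, monotonicity and bounded slope. It checks case by case that three operators preserve these properties, and ends with a fixed point argument. This note obtains the theorem directly from the Bellman equation.

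### A. Main contribution

**A short proof:** We prove the theorem of [1] with one identity, one induction on the buffer level, and one comparison of the two transmission times. We use no value iteration, invariant class of functions or slope bound, and no case analysis over the optimal action. The argument occupies Section IV and Appendix B. The only imported result is the Bellman characterization of optimal policies.

**Strict inequalities:** In the same model, the advantage of the fast operating point is *strictly* increasing in the occupancy. This determines the exact sense in which the threshold is unique.

**Other transmission times:** The proof does not use memorylessness. For a fixed channel, it applies whenever the fast transmission time is stochastically smaller than the slow one. This includes the deterministic and uniform fixed-channel examples that [1] studies numerically.

### B. Related work

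The model and the theorem are from [1], which also has a journal version [2]. Our comparison of proofs refers to [1], as the full text of [2] was not available to us.

Monotone service control goes back at least to Crabill [3]. Schassberger [4] studied the choice of a service mode for each customer in an M/G/1 queue with finite waiting room. Gallisch [5] studied monotone policies for controllable service time distributions. The usual technique, followed in [1] and systematized by Koole [6], propagates properties through value iteration.

Closest in spirit to this note is the work of Stidham and Weber [7] on undiscounted costs. They argue by induction on the state, using the fact that the queue moves down by only one step at a time, and we borrow this idea. Two other ingredients are classical: the discrete maximum principle, and the derivation of monotone policies from increasing differences [8, Sec. 4.7]. What we add is the observation that, in the discounted finite-buffer model, the increments of the optimal value satisfy an exact mean value property. It gives monotonicity and concavity together.

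## II. System model and metrics

We use the model of [1, Sec. III-A].

*1) **Arrival process:*** Packets arrive as a Poisson process of rate $\lambda>0$. The buffer holds $B\ge2$ packets, counting the one in transmission. An arrival that finds it full is lost.

*2) **Operating points:*** Whenever the transmitter is free and a packet is present, the DM sends it on a path $u\in\{a,b\}$. The choice cannot be changed during the transmission. When the transmission ends the packet leaves the buffer, and it is delivered with probability $1-p_u$, where $0\le p_a<p_b\le1$.

*3) **Transmission times:*** A transmission on path $u$ takes a time $\tau_u\in(0,\infty)$, independent of the arrivals and of the past. In the *exponential case*, $\tau_u$ is exponential with rate $\mu_u$, where $0<\mu_a<\mu_b$.

*4) **Performance criterion:*** A packet delivered at time $s$ earns $e^{-\gamma s}$, where $\gamma>0$. The DM maximizes the expected total. Seen from its start, a transmission on path $u$ is worth $c_u=(1-p_u)\,\mathbb E e^{-\gamma\tau_u}$. The proofs use only that $c_a>0$ and $c_b\ge0$.

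## III. SMDP-based formulation

Let $V_n$ be the optimal value when the transmitter is free and $n$ packets are present. Let $V_n^u$ be the value of using path $u$ first and acting optimally afterwards. Write $N(s)$ for the number of arrivals in the first $s$ time units of a transmission. The Bellman equations are, for $1\le n\le B$,

$$
V_n^u=c_u+\mathbb E\big[e^{-\gamma\tau_u}\,V_{\min(n+N(\tau_u),\,B)-1}\big], \tag{1}
$$

$$
V_n=\max(V_n^a,V_n^b),\qquad V_0=\frac{\lambda}{\lambda+\gamma}\,V_1. \tag{2}
$$

A packet that arrives to an empty system is handled at state $n=1$. State $n=B$ can occur only initially.

We use the standard theorem for discounted SMDPs with finitely many states and actions [8, Secs. 6.2 and 11.3]. It says that the optimal value is the unique solution of the Bellman equations, and that a stationary policy is optimal from every state if and only if it always selects a maximizing action.

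In [1] the theorem is stated for an MDP that also has states at arrival instants. Appendix A checks that eliminating those states gives exactly (1)–(2), so our result applies to both formulations.

## IV. Structure of optimal policies

**Theorem 1.** *In the exponential case, $V_n^b-V_n^a$ is strictly increasing in $n\in\{1,\dots,B\}$. Hence, with ties resolved in favor of $a$, there is a unique $t\in\{0,\dots,B\}$ such that the optimal policy uses path $a$ for $n\le t$ and path $b$ for $n>t$. A tie can occur only at $n=t$.*

A rule for ties is necessary, as Section V shows. The proof also yields the following.

**Corollary 1.** *Let $\tau_a,\tau_b$ have arbitrary distributions on $(0,\infty)$ with $\mathbb P(\tau_b>s)\le\mathbb P(\tau_a>s)$ for all $s$. Then a threshold policy is optimal. If the two distributions differ, all conclusions of Theorem 1 hold.*

Define the value of one more packet by

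$$
\Delta_n=V_n-V_{n-1}\quad(1\le n\le B-1),\qquad \Delta_n=0\quad(n\ge B).
$$

The zero values account for overflow: with this convention, $V_{\min(k+1,B)-1}-V_{\min(k,B)-1}=\Delta_k$ for every $k\ge1$. Subtracting two consecutive instances of (1) therefore gives

$$
V_{n+1}^u-V_n^u=\mathbb E\big[e^{-\gamma\tau_u}\,\Delta_{n+N(\tau_u)}\big],\qquad 1\le n\le B-1. \tag{3}
$$

**Lemma 1.** *For any distributions of $\tau_a,\tau_b$ on $(0,\infty)$,*

$$
\Delta_1>\Delta_2>\dots>\Delta_B=0 .
$$

*In particular, $V$ is strictly increasing and strictly concave on $\{0,\dots,B-1\}$.*

Appendix B derives the lemma from (3).

*Proof of Theorem 1.* Fix $1\le n\le B-1$ and put

$$
f(s)=e^{-\gamma s}\,\mathbb E\,\Delta_{n+N(s)} .
$$

By independence, the right side of (3) equals $\mathbb E f(\tau_u)$. By Lemma 1, $\mathbb E\,\Delta_{n+N(s)}$ is positive and nonincreasing in $s$, so $f$ is strictly decreasing. Since $\tau_a$ is distributed as $(\mu_b/\mu_a)\tau_b$, which exceeds $\tau_b$,

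$$
V_{n+1}^a-V_n^a=\mathbb E f(\tau_a)<\mathbb E f(\tau_b)=V_{n+1}^b-V_n^b. \tag{4}
$$

Thus $V_n^b-V_n^a$ is strictly increasing. Let $t$ be the number of states $n\in\{1,\dots,B\}$ at which it is at most zero. It is then negative for $n<t$ and positive for $n>t$, and it is at most zero at $n=t$ if $t\ge1$. ∎

*Proof of Corollary 1.* The quantile coupling gives $\tau_b\le\tau_a$ almost surely. If the distributions differ, this inequality is strict with positive probability, so (4) holds and the proof ends as before. If they coincide, $V_n^b-V_n^a=c_b-c_a$ is constant, and $t=0$ or $t=B$ is optimal. ∎

## V. Numerical example

Take the exponential case with $B=3$, $\lambda=\gamma=\mu_a=1$, $\mu_b=2$, $p_a=0.16$ and $p_b=0.53$. Substitution shows that (1)–(2) are solved exactly by $V_0=0.32$ and the following values.

| $n$ | $V_n^a$ | $V_n^b$ | $V_n^b-V_n^a$ | $\Delta_n$ |
|---|---|---|---|---|
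| 1 | 0.64 | 0.585 | −0.055 | 0.32 |
| 2 | 0.76 | 0.76 | 0 | 0.12 |
| 3 | 0.80 | 0.82 | 0.02 | 0 |

Both paths are optimal at $n=2$, so the thresholds 1 and 2 are both optimal. The uniqueness in [1, Theorem 1] must therefore be read with a rule for ties, and the uniqueness statement of Theorem 1 cannot be strengthened.

## VI. Conclusion

For a fixed channel and stochastically ordered transmission times, the threshold structure follows from using identity (3) twice. Comparing buffer levels shows that each additional packet is worth less than the previous one. Comparing paths then shows that an additional packet benefits the faster path at least as much as the slower one. We do not address the question, raised in [1], of multi-threshold policies for Gilbert–Elliott channels.

## Appendix

### A. Bellman equations of the MDP formulation

This appendix only translates the equations of [1] into (1)–(2). Let $\delta_u=(\mu_u+\lambda+\gamma)^{-1}$. The MDP has values $V^{u,A}_n$ after arrivals and action values $V^{u,D}_n$ after departures. For $1\le n\le B$, its equations [1, (10)–(15)] read

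$$
\begin{aligned}
V_n^{u,A}&=\mu_u\delta_uV_{\min(n,B-1)}+\lambda\delta_uV^{u,A}_{\min(n+1,B)},\\
V_n^{u,D}&=c_u+\mu_u\delta_uV_{n-1}+\lambda\delta_uV_n^{u,A},\qquad V_n=\max_uV_n^{u,D},\\
V_0&=\frac{\lambda}{\lambda+\gamma}\max_u\big(c_u+\mu_u\delta_uV_0+\lambda\delta_uV_1^{u,A}\big).
\end{aligned}
$$

The last maximum equals $V_1$, which gives the boundary condition in (2). Since $\lambda\delta_u<1$, repeated substitution of the first line into the second gives

$$
V_n^{u,D}=c_u+\sum_{j\ge0}\mu_u\delta_u(\lambda\delta_u)^j\,V_{\min(n+j,B)-1}.
$$

This is (1), because

$$
\mathbb E\big[e^{-\gamma\tau_u}\mathbf 1\{N(\tau_u)=j\}\big]=\int_0^\infty\mu_ue^{-(\mu_u+\lambda+\gamma)s}\frac{(\lambda s)^j}{j!}\,ds=\mu_u\delta_u(\lambda\delta_u)^j .
$$

Hence $V_n^{u,D}=V_n^u$. The reward $c_u$ is printed as $(1-p_u)/(\mu_u+\gamma)$ in [1, (11)] and as $(1-p_u)\mu_u/(\mu_u+\gamma)$ in [1, App. A]. Both satisfy $c_a>0$ and $c_b\ge0$, so both are covered.

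### B. Proof of Lemma 1

The right side of (3) is a weighted average of $\Delta_n,\dots,\Delta_B$ with strictly positive weights. Indeed, for $n\le k<B$ the coefficient of $\Delta_k$ is $\mathbb E[e^{-\gamma\tau_u}\mathbf 1\{N(\tau_u)=k-n\}]>0$. These coefficients sum to less than 1, and we assign the remaining weight to $\Delta_B=0$.

Let $1\le n\le B-2$. The number $\Delta_{n+1}=\max_uV_{n+1}^u-\max_uV_n^u$ lies between the two differences $V_{n+1}^u-V_n^u$, $u\in\{a,b\}$. It is a convex combination of them, so it too is a weighted average of $\Delta_n,\dots,\Delta_B$, with some weights $w_n,\dots,w_B>0$. Equivalently,

$$
w_n(\Delta_n-\Delta_{n+1})=\sum_{k=n+2}^{B}w_k(\Delta_{n+1}-\Delta_k).
$$

Thus, if $\Delta_{n+1},\dots,\Delta_B$ is strictly decreasing, so is $\Delta_n,\dots,\Delta_B$. The same implication holds for "nondecreasing". The pair $\Delta_{B-1},\Delta_B$ is of one of these two kinds, so by downward induction the whole sequence $\Delta_1,\dots,\Delta_B$ is either strictly decreasing or nondecreasing. It cannot be nondecreasing, because $V_1\ge c_a>0$ and (2) give

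$$
\Delta_1=\frac{\gamma}{\lambda+\gamma}\,V_1>0=\Delta_B. \qquad ∎
$$

## References

[1] M. Shifrin, D. S. Menasché, A. Cohen, O. Gurewitz and D. Goeckel, "An SMDP approach to optimal PHY configuration in wireless networks," arXiv:1610.05598, 2016; also in *Proc. WONS*, 2017. Numbering follows the arXiv version.

[2] M. Shifrin, D. S. Menasché, A. Cohen, D. Goeckel and O. Gurewitz, "Optimal PHY configuration in wireless networks," *IEEE/ACM Transactions on Networking*, vol. 28, 2020.

[3] T. B. Crabill, "Optimal control of a service facility with variable exponential service times and constant arrival rate," *Management Science*, vol. 18, pp. 560–566, 1972.

[4] R. Schassberger, "A note on optimal service selection in a single server queue," *Management Science*, vol. 21, no. 11, 1975.

[5] E. Gallisch, "On monotone optimal policies in a queueing model of M/G/1 type with controllable service time distribution," *Advances in Applied Probability*, vol. 11, 1979.

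[6] G. Koole, "Monotonicity in Markov reward and decision chains: Theory and applications," *Foundations and Trends in Stochastic Systems*, vol. 1, no. 1, pp. 1–76, 2006.

[7] S. Stidham, Jr. and R. R. Weber, "Monotonic and insensitive optimal policies for control of queues with undiscounted costs," *Operations Research*, vol. 37, no. 4, pp. 611–625, 1989.

[8] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
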